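\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\nml}{\mathcal N}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\title{On the Round Complexity of Distributed Private PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \emph{distributed private PCA} problem of Balcan, Du, Wang and Yu. In this problem $s$ nodes compute the leading eigenvector of the sum of their $d\times d$ matrices over a public channel, under entrywise differential privacy.
On incoherent matrices the noisy power method solves it with an error that is almost independent of $d$, at the price of many rounds of interaction.
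In this paper we show that this price is unavoidable, even for arbitrary protocols with messages of unlimited length.
Every protocol with dimension-free error needs $\widetilde\Omega(d^{1/5})$ rounds, although one round suffices with a single node or without privacy.
We also give a protocol whose error is optimal up to logarithmic factors and which uses $\widetilde O(d^{1/4})$ rounds regardless of the size of the eigenvalues.
Finally, when the range of the spectrum is known, we determine the number of rounds over a wide range of parameters, including its leading constant. The optimum is attained by an oversampled noisy Chebyshev iteration.
The lower bounds combine a secret-sharing argument, which converts privacy into a bound on Fisher information, with the Busemann--Straus inequality from convex geometry.
\end{abstract}

\section{Introduction}

The basic task of principal component analysis (PCA) is to find the leading eigenvector of a positive semi-definite $d\times d$ matrix $\mat A$.
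Often no single party holds this matrix. It is a sum $\mat A^{(1)}+\cdots+\mat A^{(s)}$ whose terms are sensitive and belong to different nodes.
Balcan, Du, Wang and Yu \cite{BDWY} formalized this situation as \emph{distributed private PCA}.
Everything that the nodes say is public, and the whole transcript must be $(\varepsilon,\delta)$-differentially private with respect to a unit change in one entry of one local matrix.

Let $\sigma_1\ge\cdots\ge\sigma_d$ be the eigenvalues of $\mat A$, let $\Delta=\sigma_1-\sigma_2$, and put $\nu=\sqrt s/\varepsilon$.
Two kinds of protocols are known:
\begin{enumerate}
\item \textbf{Input perturbation} \cite{DTTZ}: each node publishes a noisy copy of its matrix. This takes one round, and the error is $\widetilde O(\nu\sqrt d/\Delta)$.
\item \textbf{Noisy power iteration} \cite{HR,HP,BDWY}: in each round, each node publishes a noisy product of its matrix with the current iterate. This takes $\widetilde O(\sigma_1/\Delta)$ rounds, and the error is $\widetilde O(\sqrt{\sigma_1/\Delta}\cdot\nu\sqrt\mu/\Delta)$.
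\end{enumerate}
Here $\mu$ is the coherence of $\mat A$, which is $O(\log d)$ when the eigenvectors are generic.
The second protocol thus removes the dimension from the error, but it interacts heavily.
Momentum reduces the number of iterations to $\widetilde O(\sqrt{\sigma_1/\Delta})$ \cite{AEM}, which can still be arbitrarily large for a given gap.

There are reasons to suspect that this interaction is an artifact of the power method.
Without privacy, the nodes can publish their matrices in one round.
With privacy and $s=1$, d'Orsi and Novikov \cite{DN} obtain error $\widetilde O(\sqrt\mu/(\varepsilon\Delta))$ from a single message, by perturbing the eigenspace directly.
It is therefore natural to ask whether several nodes can also reach dimension-free error in a few rounds, perhaps by sending long or nonlinear messages.

\subsection{Our contributions}

\paragraph{A polynomial lower bound on rounds}
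We answer this question in the negative.
Let $R=\nu\sqrt d/\Delta$ be the factor by which the gap falls short of what input perturbation needs.
Provided that there are at least logarithmically many nodes and $\delta$ is polynomially small, every protocol with error $1/2$ needs $\widetilde\Omega(R^{2/5})$ rounds, even on matrices of coherence $O(\log d)$ (Theorem~\ref{thm:main}).
Hence $d^{o(1)}$ rounds improve on input perturbation by a factor of at most $d^{o(1)}$, and dimension-free error costs $\widetilde\Omega(d^{1/5})$ rounds.

We know of no earlier lower bound on rounds in this model.
Round separations in local privacy \cite{JMNR,JMR} concern sequentially interactive protocols for specially designed problems such as pointer chasing.
Lower bounds for eigenvector computation \cite{SER,BN} and for adaptive matrix recovery \cite{KW} restrict the algorithm to a limited number of linear queries.
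In our setting privacy is the only restriction.

\paragraph{Optimal error in $\widetilde O(d^{1/4})$ rounds}
We give a protocol with error $\widetilde O(\nu\sqrt\mu/\Delta)$ that takes $\widetilde O(1+R^{1/2})$ rounds (Theorem~\ref{thm:upper}).
It removes the ratio $\sigma_1/\Delta$ from both the error and the round count of \cite{BDWY}.
This error is optimal in $s$, $\varepsilon$, $\mu$ and $\Delta$ up to logarithmic factors, however many rounds are allowed (Theorem~\ref{thm:error}).

\paragraph{The exact number of rounds}
Suppose that the spectrum is known to have width $\sigma$ and relative gap $\gamma$.
For $\sigma$ polynomially between $\nu$ and $\nu\sqrt d$, and $\gamma=d^{-o(1)}$, we show that the optimal number of rounds is
\[
(1+o(1))\;\log\frac{\nu\sqrt d}{\sigma}\bigg/\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}.
\]
For a range of polynomially small $\gamma$ it is $\Theta(\gamma^{-1/2}\log d)$ (Theorem~\ref{thm:exact}).
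Balcan et al.\ proposed Krylov iteration as a way to speed up their applications.
In these regimes it is optimal among all private protocols.

\paragraph{Proof techniques}
It is known that privacy limits information cost \cite{MMPRTV}, and that a private sum over $s$ nodes loses a factor $\sqrt s$ \cite{BNO,CSS}.
We need more than this, because the definition of privacy says nothing about how the transcript responds to changes much smaller than one.
We split each input into masked shares and show that logarithmically many shares make the transcript depend smoothly on their sum.
With $s$ shares, the Fisher information per entry is $\widetilde O(1/\nu^2)$.

We then give several teams of nodes random subspaces that contain a common vector $u$.
Dagan, Kur and Shamir \cite{DKS} used a related problem to prove quadratic communication bounds.
As in the query lower bound of Simchowitz, El Alaoui and Recht \cite{SER}, we show that the information about $u$ grows at most geometrically.
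We obtain the growth rate, for arbitrary messages, from the Busemann--Straus inequality, and it turns out to be exactly the rate of Chebyshev polynomials.

Our first protocol uses a noisy copy of $\mat A$ as a preconditioner within shift-and-invert iteration.
Garber, Shamir and Srebro \cite{GSS} used a local sample covariance in this role for non-private distributed PCA.
A preconditioned power method for central, row-level privacy appears in \cite{LNEN}.
To keep the iterates incoherent we use the sign-symmetry argument of Hardt and Price \cite{HP}.

\subsection{Setup}

Node $i$ holds a positive semi-definite matrix $\mat A^{(i)}$, and $\mat A=\sum_i\mat A^{(i)}$ has orthonormal eigenvectors $u_1,\dots,u_d$.
We write $\mu(\mat A)\le\mu$ if they can be chosen with $\|u_i\|_\infty^2\le\mu/d$ for all $i$.
An \emph{entry} of a symmetric matrix is a position on or above the diagonal, together with its mirror image.

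In each of $L\ge1$ \emph{rounds}, all nodes simultaneously publish a message of any length.
A message may depend on the node's input, on its private coins and on the earlier rounds.
The central node of \cite{BDWY} holds no data, so we replace it by public coins.
We write $\Pi_t$ for the public coins and the first $t$ rounds, and $\Pi=\Pi_L$.
Messages are bit strings or, more generally, have densities with respect to fixed $\sigma$-finite measures.
The density of the transcript then has one factor for each node:
\begin{equation}\label{eq:product}
f(\pi\mid \mat A^{(1)},\dots,\mat A^{(s)})=\prod_{i=1}^s f_i(\pi,\mat A^{(i)}).
\end{equation}

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.
A protocol is \emph{private} if $\Pr[\Pi\in E]\le e^\varepsilon\Pr[\Pi'\in E]+\delta$ for every event $E$, whenever the inputs behind $\Pi$ and $\Pi'$ differ by at most $1$ in one entry of one node.
It \emph{solves} a class $\mathcal C$ of matrices with error $\epsilon$ if, whenever $\mat A\in\mathcal C$, its output $\mat X=\mat X(\Pi)$ satisfies $\|(\mat I-\mat X\mat X^\top)u_1\|_2\le\epsilon$ with probability at least $0.9$.
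Our lower bounds allow $\mat X$ to have up to $d/100$ orthonormal columns. Our protocols output one column.
Let
\[
\mathcal G(\Delta,\mu)=\{\mat A\succeq0:\ \sigma_1-\sigma_2\ge\Delta,\ \mu(\mat A)\le\mu\}.
\]

The letters $c,C$ denote positive absolute constants that may change from line to line, and $d$ is assumed to be sufficiently large.
We put $\ell=\log(ds/\varepsilon)$ and $\ell_1=\log(d/\delta)$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of these two quantities.
Mutual information is denoted by $I$.
A \emph{GOE matrix of scale $\tau$} is symmetric with independent centered Gaussian entries, of variance $\tau^2$ off the diagonal and $2\tau^2$ on it.
The lower bounds assume, for a large absolute constant $C_0$, that
\begin{equation}\label{eq:assume}
s\ge 2C_0\ell,\qquad \delta\le e^{-C_0\ell},\qquad C_0\log d\le\mu\le d.
\end{equation}

\section{Lower bounds for arbitrary private protocols}\label{sec:lower}

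We first recall the guarantee of the distributed noisy power method, specialized to the leading eigenvector.

\begin{thm}[\cite{BDWY}]\label{thm:old}
The distributed noisy power method is private. Under the noise conditions of \cite{BDWY}, after $L=\Theta(\frac{\sigma_1}{\Delta}\log d)$ rounds it has error $\widetilde O(\nu\sqrt{\mu L}/\Delta)$ on a matrix in $\mathcal G(\Delta,\mu)$.
\end{thm}

Our main result says that any protocol that substantially improves on input perturbation must also interact heavily.

\begin{thm}[Polynomially many rounds are necessary]\label{thm:main}
Assume \eqref{eq:assume} and let $\nu\le\Delta\le\nu\sqrt d$.
Every private protocol that solves $\mathcal G(\Delta,\mu)$ with error $1/2$ has
\[
L\ \ge\ \frac{c}{\ell^{1/5}}\left(\frac{\nu\sqrt d}{\Delta}\right)^{2/5}.
\]
\end{thm}

\paragraph{Discussion}
The theorem places no limit on communication or computation, and a node may correlate its noise across rounds in any way.
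As in \cite{BDWY}, privacy is information-theoretic, so the nodes cannot use cryptography to emulate a trusted curator.
The hard inputs contain a large public multiple of the identity. Its only purpose is to make the local matrices positive semi-definite.

\paragraph{Example: a gap near the privacy limit}
Let $\mu=C_0\log d$ and $\Delta=\nu\ell_1^{5}$.
A trusted curator solves this problem with one message \cite{DN}.
Input perturbation needs a gap that is larger by a factor $\widetilde\Omega(\sqrt d)$, and Theorem~\ref{thm:old} is vacuous unless $\sigma_1/\Delta$ is polylogarithmic.
Theorem~\ref{thm:main} shows that $\widetilde\Omega(d^{1/5})$ rounds are necessary, and Theorem~\ref{thm:upper} below shows that $\widetilde O(d^{1/4})$ rounds are sufficient.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The first lemma turns a private protocol into a protocol among a few teams, whose transcript has little Fisher information about each entry.

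\begin{lem}\label{lem:teams}
Let $h\ge1$, $s\ge C_0h\ell$, $\delta\le e^{-C_0\ell}$ and $\lambda\ge e^{2C_0\ell}$, and fix a private protocol.
One can split the nodes into $h$ teams, and give team $j$ a randomized rule that turns any symmetric matrix $\mat Y_j$ into positive semi-definite inputs for its members, so that the following hold.
\begin{enumerate}
\item[(i)] There is a GOE matrix $\mat Z$, independent of the $\mat Y_j$, such that if all $\|\mat Y_j\|_2\le e^{2\ell}$, then with probability at least $0.99$ the inputs sum to $\lambda\mat I+\sum_j\mat Y_j+\mat Z$ and $\|\mat Z\|_2\le d^{-2}$.
\item[(ii)] The density $f(\pi\mid\mat Y_1,\dots,\mat Y_h)$ is smooth in the $\mat Y_j$. For all $\mat Y_1,\dots,\mat Y_h$, the derivative of $\log f(\Pi\mid\cdot)$ with respect to any one entry has second moment at most $Ch\ell/\nu^2$.
\end{enumerate}
\end{lem}

The rules use independent coins, so the teams are the parties of an $L$-round protocol with a factorization like \eqref{eq:product}.
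Each rule begins by adding Gaussian noise to $\mat Y_j$. Since our $\mat Y_j$ are bounded, all mutual informations with the transcript below are finite.

A log-Sobolev inequality converts Fisher information into mutual information, as in \cite{ALPC}.

\begin{lem}\label{lem:lsi}
In Lemma~\ref{lem:teams}, let one team have input $\mat Y(\mat O)$, where $\mat O$ is uniform on $SO(n)$ and $n\ge d-2$. Let the other inputs be fixed.
Suppose that $\mat Y(\cdot)$ is smooth and $K$-Lipschitz in the Frobenius norm, and that only $N$ of its entries depend on $\mat O$.
Then $I(\mat O;\Pi)\le CK^2Nh\ell/(d\nu^2)$.
\end{lem}

We now describe the hard distribution.
Let $h\ge2$ and let $u$ be a uniform unit vector.
Given $u$, let $W_1,\dots,W_h$ be independent uniform $m$-dimensional subspaces of $u^\perp$, and let $V_j=W_j\oplus\R u$.
Team $j$ receives $\mat Y_j=K\mat P_{V_j}$, where $\mat P_V$ is the orthogonal projector onto $V$ and $0<K\le e^{2\ell}$. Put
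\begin{equation}\label{eq:hard}
\mat A^\star=\lambda\mat I+K\sum_{j=1}^h\mat P_{V_j}+\mat Z,\qquad
\beta=\frac m{d-1},\qquad \theta=\frac{(h-1)(1-\beta)}{\beta}.
\end{equation}
The vector $u$ is a leading eigenvector of $\sum_j\mat P_{V_j}$, with eigenvalue $h$. The next lemma bounds the other eigenvalues.

\begin{lem}\label{lem:spectrum}
Let $z_\pm(\beta)=\big(\sqrt{\beta(h-1)}\pm\sqrt{1-\beta}\big)^2$.
There is a constant $C_h$, depending only on $h$, such that if $\beta'=\beta+C_h/\sqrt d\le1-1/h$, then $\|\sum_j\mat P_{W_j}\|_2\le z_+(\beta')$ with probability at least $0.99$.
\end{lem}

The central lemma limits what one round can reveal about $u$.

\begin{lem}\label{lem:growth}
Let $I_t=I(u;\Pi_t)$ and suppose that $I(V_j;\Pi\mid u)\le B$ for every $j$. Then
\[
I_{t+1}\le\theta I_t+hB/m\qquad(0\le t<L).
\]
\end{lem}

These four lemmas are proved in Appendix~\ref{app:lower}.
We also use two standard consequences of concentration on the sphere.
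Let $v$ be uniform on the unit sphere of a subspace of $\R^d$ of dimension at least $d-2$.
\begin{enumerate}
\item[(F1)] With probability at least $1-d^{-3}$ we have $\|v\|_\infty\le C\sqrt{(\log d)/d}$.
\item[(F2)] Let $S$ be a random subspace of dimension at most $d/50$. If $\|\mat P_Sv\|_2\ge1/2$ with probability at least $1/2$, then $I(v;S)\ge cd$.
\end{enumerate}
For (F2), note that the event has probability at most $e^{-cd}$ when $S$ and $v$ are independent, and apply the data processing inequality to its indicator.

\begin{cor}\label{cor:key}
Under the hypotheses of Lemma~\ref{lem:teams}, suppose that $\mat A^\star$ lies in a class $\mathcal C\subseteq\mathcal G(1,\mu)$ with probability at least $0.95$.
Every private protocol that solves $\mathcal C$ with error $1/2$ satisfies
\begin{equation}\label{eq:key}
\sum_{t=0}^{L-1}\theta^t\ \ge\ \frac{c\,\beta\,d\,\nu^2}{h^2\,\ell\,K^2}.
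\end{equation}
\end{cor}
\begin{proof}
Fix $u$ and all subspaces other than $V_j$. Then $V_j$ is the image of a fixed subspace under a uniform rotation of $u^\perp$, and $\mat Y_j$ is a $2K$-Lipschitz function of that rotation.
The subspaces are independent given $u$, so Lemma~\ref{lem:lsi} with $N\le d^2$ gives
\[
I(V_j;\Pi\mid u)\le I\big(V_j;\Pi\mid u,(V_i)_{i\ne j}\big)\le CK^2dh\ell/\nu^2.
\]
Since $I_0=0$, Lemma~\ref{lem:growth} yields $I_L\le\frac{CK^2h^2\ell}{\beta\nu^2}\sum_{t<L}\theta^t$.

On the other hand, with probability at least $0.94$ the inputs sum to $\mat A^\star\in\mathcal C$ and $\|\mat Z\|_2\le d^{-2}$.
By the Davis--Kahan theorem, the leading eigenvector of $\mat A^\star$ is then within $O(d^{-2})$ of $\pm u$.
Hence $\|\mat X^\top u\|_2\ge1/2$ with probability at least $1/2$, and (F2) gives $I_L\ge cd$.
\end{proof}

The law of $\mat A^\star$ is invariant under orthogonal conjugation, and its eigenvalues are almost surely simple.
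Each eigenvector is therefore uniform up to sign, and (F1) shows that $\mu(\mat A^\star)\le C_0\log d$ with probability at least $0.99$.
So only the eigenvalues need to be checked when we apply Corollary~\ref{cor:key}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $R=\nu\sqrt d/\Delta\in[1,\sqrt d]$ and $\eta=C_1(\ell/R^2)^{1/5}$, where $C_1$ is a large constant. Note that $\eta\ge d^{-1/5}$.
If $\eta>1/10$, the claim follows from $L\ge1$.
Otherwise take
\[
h=2,\qquad m=\lfloor(1-\eta)(d-1)/2\rfloor,\qquad K=8\Delta/\eta^2\le e^{2\ell},\qquad\lambda=e^{2C_0\ell}.
\]
For $h=2$ we have $z_+(\beta')=1+\sqrt{1-(1-2\beta')^2}$. Lemma~\ref{lem:spectrum} thus shows that, with probability at least $0.99$, the gap of $\mat P_{V_1}+\mat P_{V_2}$ is at least
\begin{equation}\label{eq:gap}
\tfrac12\big(\eta-C/\sqrt d\big)^2\ \ge\ \eta^2/4 .
\end{equation}
Hence $\mat A^\star\in\mathcal G(\Delta,\mu)$ with probability at least $0.95$.

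We also have $1\le\theta\le e^{3\eta}$. If $L\le1/\eta$, the left side of \eqref{eq:key} is at most $e^3/\eta$. The right side is at least
\[
\frac{c\,d\,\nu^2\eta^4}{\ell\Delta^2}=\frac{cR^2\eta^4}{\ell}=\frac{cC_1^5}{\eta}.
\]
This is a contradiction for large $C_1$. Therefore $L>1/\eta$.
\end{proof}

\begin{rem}[Higher target rank]
For even $d$, Theorem~\ref{thm:main} extends, with other constants, to the top-$k$ eigenspace with gap $\sigma_k-\sigma_{k+1}\ge\Delta$ and an output of $p$ columns, where $k\le p\le d/200$.
Use the hard distribution on half of the coordinates. On the other half, put a public matrix with the discrete cosine eigenbasis, $k-1$ very large eigenvalues, and all other eigenvalues zero.
\end{rem}

\subsection{A lower bound on the error}

Lemmas~\ref{lem:teams} and \ref{lem:lsi} also limit the accuracy that unlimited interaction can reach.

\begin{thm}\label{thm:error}
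Assume \eqref{eq:assume} and let $\nu\le\Delta\le\nu d$.
If a private protocol with any number of rounds solves $\mathcal G(\Delta,\mu)$ with error $\epsilon$, then
$\epsilon\ge c\min\{1,\ \nu\sqrt{\mu/\ell}/\Delta\}$.
\end{thm}
\begin{proof}
Suppose that a protocol has error $\epsilon=c_1\min\{1,\nu\sqrt{\mu/\ell}/\Delta\}$ for a small constant $c_1$. Note that $\epsilon\ge c_1/\Delta$.
Let $w$ be the unit vector with equal entries on the first $m=\lceil4d/\mu\rceil$ coordinates and zeros elsewhere.
Let $(v_0,v_1)$ be a uniform orthonormal pair in $w^\perp$, and let $v=\sqrt{1-16\epsilon^2}\,v_0+4\epsilon v_1$.
Apply Lemma~\ref{lem:teams} with $h=1$ and $\mat Y_1=2\Delta(wv^\top+vw^\top)$.

When $\|\mat Z\|_2\le d^{-2}$, the matrix $\lambda\mat I+\mat Y_1+\mat Z$ has gap at least $\Delta$, and its leading eigenvector is within $O(d^{-2}/\Delta)\le\epsilon$ of $\pm(w+v)/\sqrt2$.
The law of this matrix is invariant under orthogonal maps that fix $w$.
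So each eigenvector is a combination of $w$ and a uniform direction in $w^\perp$, and by (F1) the coherence is at most $\mu$ with probability at least $0.99$.

When the protocol succeeds, $v_1$ is within $2\sqrt2\epsilon/(4\epsilon)<3/4$ of the span of $\mat X$, $w$ and $v_0$.
By (F2), $I(v_1;\Pi\mid v_0)\ge cd$.
However, given $v_0$, the input is a $C\Delta\epsilon$-Lipschitz function of a uniform rotation of $\{w,v_0\}^\perp$, and at most $md$ of its entries vary.
Lemma~\ref{lem:lsi} gives $I(v_1;\Pi\mid v_0)\le C\Delta^2\epsilon^2m\ell/\nu^2\le Cc_1^2d$, which is a contradiction for small $c_1$.
\end{proof}

\section{A preconditioned private protocol}\label{sec:upper}

\subsection{The primitives}

Our protocols are built from public isotropic Gaussian vectors and two noisy operations.
Let $Q\le d^3$ be an a priori bound on the number of products. Put $\bar\nu=C_2\nu\sqrt\mu\,\ell_1$ and $\omega=\bar\nu\sqrt Q$, where $C_2$ is a large constant.
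\begin{enumerate}
\item \textbf{Noisy copy}, used at most once: $\widetilde{\mat A}=\mat A+\mat W$, where $\mat W$ is GOE of scale $C_2\nu\sqrt{\ell_1}$.
\item \textbf{Noisy product}: $\mathrm{Mult}(x)=\mat Ax+\omega\|x\|_2\,\zeta/\sqrt d$, with a fresh $\zeta\sim\nml(0,\mat I)$.
\end{enumerate}
Call a procedure \emph{equivariant} if, for every orthogonal $\mat O$, conjugating $\mat A$ and $\mat W$ by $\mat O$ and multiplying all Gaussian vectors by $\mat O$ has the effect of multiplying every query $x$ by $\mat O$.

\begin{lem}\label{lem:private}
Every equivariant procedure can be implemented by a private protocol that spends one round on each batch of parallel operations.
If $\mu(\mat A)\le\mu$, the protocol agrees with the procedure with probability at least $0.99$.
\end{lem}

\subsection{Algorithm and analysis}

Algorithm~\ref{alg:pre} runs the power method on $g(z\mat I-\mat A)^{-1}$ while it moves the shift $z$ toward $\sigma_1$.
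The linear systems are solved by the heavy-ball method \cite{Polyak}, preconditioned with the noisy copy.
The copy may be far too coarse to locate $u_1$, but it reduces the condition number to $\widetilde O(1+\nu\sqrt d/\Delta)$.

\begin{algorithm}[h]
\caption{Preconditioned private inverse iteration}\label{alg:pre}
\begin{algorithmic}
\STATE \textbf{Input}: gap bound $\Delta$, coherence bound $\mu$, privacy parameters $\varepsilon,\delta$.
\STATE \textbf{Initialization}: obtain $\widetilde{\mat A}$ and draw a uniform unit vector $x_0$. Set $n=\lceil20\log d\rceil$, $w=\max\{\Delta,3C_2\nu\sqrt{d\ell_1}\}$ and $z=\lambda_{\max}(\widetilde{\mat A})+2w$.
\FOR{$g=w,\,w/2,\,w/4,\dots$, ending with the first value that is at most $\Delta/3$}
\STATE 1. Compute $x_{j+1}=\mathrm{Solve}(z,g,x_j)$ for $j=0,\dots,n-1$.
\STATE 2. Replace $z$ by $z+g-g\|x_n\|_2^{-1/n}$.
\ENDFOR
\STATE \textbf{Output}: the vector $x_n/\|x_n\|_2$ of the last phase.
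\STATE \textbf{Subroutine} $\mathrm{Solve}(z,g,x)$: set $\mat B=(z+2w)\mat I-\widetilde{\mat A}$, and abort unless $\mat B\succ0$. Set $r=\sqrt{g/(4w)}$, $T=\lceil5r^{-1}\log d\rceil$ and $y_{-1}=y_0=0$. Return $gy_T$, where
\[
y_{t+1}=y_t+(1-r)^2(y_t-y_{t-1})+\mat B^{-1}\big(x-zy_t+\mathrm{Mult}(y_t)\big).
\]
\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimal error in few rounds]\label{thm:upper}
Let $s\ge1$, $1\le\mu\le d$ and $1/d\le\epsilon\le1/2$, and suppose that $\Delta\ge C\nu\sqrt\mu\,\ell_1^4/\epsilon$.
Then Algorithm~\ref{alg:pre} yields a private protocol that solves $\mathcal G(\Delta,\mu)$ with error $\epsilon$ in
\[
L=O\left(\Big(1+\big(\nu\sqrt d/\Delta\big)^{1/2}\Big)\ell_1^3\right)=\widetilde O(d^{1/4})
\]
rounds. Each node sends one matrix in the first round and one vector in each later round.
\end{thm}

The noise in each product grows like $\sqrt L$, as in Theorem~\ref{thm:old}.
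We avoid paying this factor because the solver averages independent noise over its steps.
The proofs are in Appendix~\ref{app:upper}.

\section{The exact round complexity for a known spectral range}\label{sec:exact}

For public parameters $\lambda\ge0$, $\sigma>0$ and $\gamma\in(0,1)$, let $\mathcal S$ be the class of matrices with
\[
\sigma_1\ge\lambda+\sigma,\qquad \lambda\le\sigma_d\le\sigma_2\le\lambda+(1-\gamma)\sigma,\qquad\mu(\mat A)\le\mu.
\]
Let $L^\star$ be the least number of rounds in which a private protocol solves $\mathcal S$ with error $1/2$.
Put $\kappa=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}$, so that $\cosh\kappa=\frac{1+\gamma}{1-\gamma}$.

\begin{thm}[Chebyshev iteration is optimal]\label{thm:exact}
Fix $\alpha\in(0,1/2)$, let $\sigma=\nu d^\alpha$, and let $d\to\infty$.
Assume \eqref{eq:assume}, $s/\ell\to\infty$, $\mu\ell_1=d^{o(1)}$ and $\lambda\ge e^{3C_0\ell}$.
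\begin{enumerate}
\item[(a)] If $\gamma$ is fixed, or if $\gamma\to0$ and $\gamma=d^{-o(1)}$, then $L^\star=(1+o(1))\,(\frac12-\alpha)\,\kappa^{-1}\log d$.
\item[(b)] If $\gamma\to0$ and $\gamma\ge d^{-\alpha'}$ for a fixed $\alpha'<\min\{\alpha,2-4\alpha\}$, then $L^\star=\Theta(\gamma^{-1/2}\log d)$.
\end{enumerate}
The upper bounds hold for all $\lambda\ge0$ and $s\ge1$, and are attained by Algorithm~\ref{alg:cheb}.
\end{thm}

\begin{algorithm}[h]
\caption{Private block Chebyshev iteration}\label{alg:cheb}
\begin{algorithmic}
\STATE \textbf{Input}: $\lambda,\sigma,\gamma,\mu,\varepsilon,\delta$, block size $p$, number of rounds $L$.
\STATE \textbf{Initialization}: $\mat X_{-1}=\mat 0$ and a standard Gaussian $\mat X_0\in\R^{d\times p}$. Write $\bar{\mat A}=\frac{2(\mat A-\lambda\mat I)}{(1-\gamma)\sigma}-\mat I$.
\FOR{$t=0$ to $L-1$}
\STATE 1. Apply $\mathrm{Mult}$ to all columns of $\mat X_t$ in parallel, and form $\bar{\mat A}\mat X_t+\mat G_t$, where $\mat G_t$ is the noise.
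\STATE 2. Set $\mat X_{t+1}=2(\bar{\mat A}\mat X_t+\mat G_t)-\mat X_{t-1}$.
\ENDFOR
\STATE \textbf{Output}: the leading left singular vector of $\mat X_L$.
\end{algorithmic}
\end{algorithm}

In \cite{BDWY}, oversampling serves to widen the gap. Here it improves the starting point.
The privacy budget allows a block size of nearly $(\sigma/\nu)^2$, and our upper bound needs such a block to reach the constant in part (a).
The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lem}\label{lem:cheb}
Let $p,L\le d$ and $\mat A\in\mathcal S$, and suppose that $\psi=\frac{\bar\nu\sqrt p\,L^2\log d}{(1-\gamma)\sigma}\le c$.
With probability at least $0.95$, the error of Algorithm~\ref{alg:cheb} is at most $C\big(L\sqrt{d/p}\,e^{-\kappa L}+\psi\big)$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
Let $\xi>0$ be a small constant.

\emph{Upper bounds.} Algorithm~\ref{alg:cheb} is equivariant, so Lemma~\ref{lem:private} applies with $Q=pL$.
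For (a), take $p=\lceil d^{2\alpha-\xi}\rceil$ and $L=\lceil(\frac12-\alpha+\xi)\kappa^{-1}\log d\rceil=d^{o(1)}$. Both terms in Lemma~\ref{lem:cheb} are then at most $d^{-\xi/2+o(1)}$.
For (b), take $p=1$ and $L=\lceil2\kappa^{-1}\log d\rceil$. The two terms are then at most $d^{-1/2}$ and $d^{\alpha'-\alpha+o(1)}$.

\emph{Lower bounds for $\gamma\to0$.} Use \eqref{eq:hard} with $h=2$, $K=\sigma/2$ and $m=\lfloor(1-\eta)(d-1)/2\rfloor$, where $\eta=2(1+\xi)\sqrt\gamma$, and with $\lambda+d^{-2}$ in place of $\lambda$.
By the left side of \eqref{eq:gap}, the gap of $\mat P_{V_1}+\mat P_{V_2}$ is at least $2(1+\xi)\gamma$ with probability at least $0.99$.
Hence $\mat A^\star\in\mathcal S$ with probability at least $0.95$.
Since $\ell\le\ell_1=d^{o(1)}$, Corollary~\ref{cor:key} gives
\[
\theta^L\ge(\theta-1)\,d^{1-2\alpha-o(1)}\ge\sqrt\gamma\,d^{1-2\alpha-o(1)}.
\]
Moreover $\log\theta=(2+o(1))\eta=2(1+\xi+o(1))\kappa$. This proves the lower bound in (b), and letting $\xi\to0$ proves it in (a).

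\emph{Lower bound for fixed $\gamma$.} Let $\kappa'=\kappa+\xi$ and fix an integer $h>1+e^{\kappa'}$.
Choose $\beta$ so that $\theta=e^{2\kappa'}$. Then $1/h<\beta<1-1/h$, and rounding $m$ changes $\beta$ only by $O(1/d)$.
Apply Lemma~\ref{lem:spectrum} to the $W_j$ and to their orthogonal complements in $u^\perp$, and use the identity $h-z_+(1-\beta)=z_-(\beta)$.
With probability at least $0.98$, the spectrum of $\sum_j\mat P_{W_j}$ on $u^\perp$ lies within $o(1)$ of $[z_-,z_+]$, where $z_\pm=z_\pm(\beta)$. Now
\[
\frac{2(h-z_-)}{z_+-z_-}-1=\frac{\theta^{1/2}+\theta^{-1/2}}2=\cosh\kappa'>\frac{2}{1-\gamma}-1 .
\]
So there is a constant $\xi'>0$ with $z_+-z_-+2\xi'\le(1-\gamma)(h-z_-)$.
Take $K=\sigma/(h-z_-)$, and use $\lambda-K(z_--\xi')$ in place of $\lambda$ in \eqref{eq:hard}.
Then $\mat A^\star\in\mathcal S$ with probability at least $0.95$, and Corollary~\ref{cor:key} gives $2\kappa'L\ge(1-2\alpha-o(1))\log d$. Finally let $\xi\to0$.
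\end{proof}

\section{Conclusions and Future Work}

We showed that in distributed private PCA the advantage of the noisy power method over input perturbation cannot be obtained without interaction.
We determined the optimal error up to logarithmic factors and, for a known spectral range, the optimal number of rounds.

Our worst-case bounds on rounds do not match: the exponent of $\nu\sqrt d/\Delta$ lies between $2/5$ and $1/2$.
We expect $1/2$ to be correct, because Lemma~\ref{lem:growth} charges the whole information budget again in every round.
Our lower bounds also leave open the cases of very few nodes and of larger $\delta$, and our protocols treat only the leading eigenvector.
It would be interesting to find the optimal dependence on the target rank, in particular under the enlarged gap $\sigma_k-\sigma_{q+1}$ of \cite{BDWY}.

\begin{thebibliography}{99}\small
\bibitem{AEM} P.~Agui\'e, M.~Even, and L.~Massouli\'e. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
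\bibitem{ALPC} E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem{BN} A.~Bakshi and S.~Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. In \emph{FOCS}, 2023.
\bibitem{BDWY} M.~F. Balcan, S.~S. Du, Y.~Wang, and A.~W. Yu. An improved gap-dependency analysis of the noisy power method. In \emph{COLT}, 2016.
\bibitem{BNO} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.
\bibitem{BunS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BS} H.~Busemann and E.~G. Straus. Area and normality. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.
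\bibitem{DKS} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019.
\bibitem{DN} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
\bibitem{DTTZ} C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In \emph{STOC}, 2014.
\bibitem{GSS} D.~Garber, O.~Shamir, and N.~Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. In \emph{ICML}, 2017.
\bibitem{Gardner} R.~J. Gardner. The dual Brunn--Minkowski theory for bounded Borel sets: Dual affine quermassintegrals and inequalities. \emph{Adv. Math.}, 216, 2007.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem{Grinberg} E.~L. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. \emph{Math. Ann.}, 291, 1991.
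\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. In \emph{NIPS}, 2014.
\bibitem{HR} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. In \emph{STOC}, 2013.
\bibitem{JMNR} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019.
\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.
\bibitem{KW} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In \emph{NeurIPS}, 2023.
\bibitem{LNEN} D.~V. Le, T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.
\bibitem{Maurer} U.~Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
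\bibitem{MMPRTV} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.
\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\end{thebibliography}

\appendix

\section{Proofs of technical lemmas in Sec.~\ref{sec:proof}}\label{app:lower}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:teams}}]
Put $\vartheta=e^{-2\varepsilon}$ and $\varrho=1-\vartheta^2\le1-e^{-4}$. Let $n=\lceil25e^4\ell\rceil$, so that $\varrho^n\le e^{-25\ell}$.
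Let $\tau=e^{-4\ell}$, $M=e^{C_0\ell}$ and $\Lambda=e^{3\ell}M$.

\paragraph{The rule}
A node that is handed a symmetric matrix, its \emph{share}, clips the entries to $[-\Lambda,\Lambda]$, adds $(\lambda/s)\mat I$, and uses the result as its input.
This input is positive semi-definite because $\lambda/s\ge d\Lambda$.
Clipping preserves adjacency, so the protocol is private as a function of arbitrary symmetric shares.

Each team consists of $r=\lfloor s/(hn)\rfloor\ge s/(2hn)$ \emph{committees} of $n$ nodes. Leftover nodes join the first team with share zero.
Every committee of team $j$ has input $\mat Y_j/r$.
It draws a GOE matrix $\mat Z'$ of scale $\tau$, and symmetric masks $\mat R_1,\dots,\mat R_n$ with independent $\nml(0,M^2)$ entries.
With $\bar{\mat R}$ the average of the masks, its $i$th node gets the share
\[
(\mat Y_j/r+\mat Z')/n+\mat R_i-\bar{\mat R}.
\]
Let $\mat Z$ be the sum of all the matrices $\mat Z'$. The shares add up to $\sum_j\mat Y_j+\mat Z$.
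We have $\E\|\mat Z\|_F^2\le2sd^2\tau^2\le2d^{-6}$, and the squared Frobenius norms of the shares have expected sum at most $Csd^2M^2$.
By Markov's inequality, with probability at least $0.99$ we have $\|\mat Z\|_2\le d^{-2}$ and nothing is clipped. This proves (i).

As a function of the committee inputs, the density of the transcript is a Gaussian convolution.
It is therefore smooth for almost every $\pi$, and its integral over $\pi$ may be differentiated under the integral sign.

\paragraph{One committee}
Fix a committee and an entry. Let $S$ be the derivative of the log-density with respect to that entry of the committee's input. We show that
\begin{equation}\label{eq:committee}
\E S^2\le C\varepsilon^2 .
\end{equation}
Freeze the shares of all other nodes, and all other entries of the committee's shares.
The remaining entries form a vector $y\in\R^n$. If their sum is $x$, then $y-(x/n)\mathbf 1$ is a centered Gaussian vector in $\mathbf 1^\perp$ with variance $M^2$ in every direction.
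Let $F(x)=\E f(\cdot\mid y)$ be the resulting density of the transcript, viewed as an element of $L^1$.
For $t\in[0,1]^n$, the vector $y+t$ has sum $x+\sum_it_i$, and its component in $\mathbf 1^\perp$ is shifted by at most $\sqrt n$. Hence
\begin{equation}\label{eq:shift}
\Big\|F\Big(x+\sum_it_i\Big)-\E f(\cdot\mid y+t)\Big\|_1\le\sqrt n/M .
\end{equation}

Define the operators $T_aF(x)=F(x+a)$ and $J=\int_0^1T_a\,da$, and put $\chi=2^n(\sqrt n/M+4n\delta/\varepsilon)$.
For large $C_0$ we have $\chi\le e^{-25\ell}$.
We claim that for all $x$ and all $0\le j<n$,
\begin{align}
\|(1-\vartheta J)^nF(x)\|_1&\le\varrho^n+\chi,\label{eq:high}\\
|(1-\vartheta J)^j(T_1-1)F(x)|&\le\varrho^j(e^{2\varepsilon}-1)F(x)+e_j(x),\qquad\|e_j(x)\|_1\le\chi .\label{eq:low}
\end{align}

To prove \eqref{eq:low}, write the operator as the average of $\prod_{i\le j}(1-\vartheta T_{t_i})\cdot(T_1-1)$ over independent uniform $t_1,\dots,t_j\in[0,1]$. Set $t_{j+1}=1$, and $t_i=0$ for $i>j+1$.
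Expand the product into at most $2^n$ translations, with coefficients of absolute value at most one.
By \eqref{eq:shift}, each translation by $t_i$ can be applied to the share of node $i$ instead, at a total cost of $2^n\sqrt n/M$ in $L^1$.
Let $f_i$ and $f_i^+$ be the factors of node $i$ in \eqref{eq:product} at $y_i$ and at $y_i+t_i$. For fixed $y$ and $t$, the expanded sum now factors as
\begin{equation}\label{eq:factor}
\prod_{i\le j}(f_i-\vartheta f_i^+)\cdot(f_{j+1}^+-f_{j+1})\cdot\prod_{\text{other nodes}}f_i .
\end{equation}
Call a transcript \emph{good} if $\vartheta f_i\le f_i^+\le f_i/\vartheta$ for all $i\le n$.
On good transcripts $0\le f_i-\vartheta f_i^+\le\varrho f_i$, so \eqref{eq:factor} is at most $\varrho^j(e^{2\varepsilon}-1)f(\cdot\mid y)$ in absolute value.

For the other transcripts, consider the event $E_i=\{f_i^+>f_i/\vartheta\}$.
Shift any subset of the committee's nodes other than $i$, and let $P^+$ and $P$ be the laws of the transcript with and without shifting node $i$ as well.
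Then $P(E_i)\le e^{-2\varepsilon}P^+(E_i)$, while privacy gives $P^+(E_i)\le e^\varepsilon P(E_i)+\delta$.
So both probabilities are at most $\delta/(1-e^{-\varepsilon})\le2\delta/\varepsilon$. The event $\{f_i^+<\vartheta f_i\}$ is symmetric.
Thus each term of the expansion puts mass at most $4n\delta/\varepsilon$ on transcripts that are not good.
Averaging over $y$ and $t$ proves \eqref{eq:low}. The proof of \eqref{eq:high} is the same, with $n$ factors $f_i-\vartheta f_i^+$.

Let $\phi$ be the density of the chosen entry of $\mat Z'$, so that $\|\phi'\|_1\le1/\tau$.
We use the identities $1=(1-\vartheta J)^n+\vartheta J\sum_{j<n}(1-\vartheta J)^j$ and $(\phi*JG)'=\phi*(T_1-1)G$. They give
\[
(\phi*F)'=\phi'*(1-\vartheta J)^nF+\vartheta\sum_{j<n}\phi*(1-\vartheta J)^j(T_1-1)F .
\]
By \eqref{eq:high} and \eqref{eq:low}, $|(\phi*F)'|\le b\,(\phi*F)+\tilde e$, where
\[
b=\frac{\vartheta(e^{2\varepsilon}-1)}{1-\varrho}\le2e^4\varepsilon,\qquad
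\|\tilde e\|_1\le\frac{\varrho^n+\chi}\tau+n\chi\le e^{-20\ell}.
\]
This inequality is preserved when we average over the frozen quantities. Hence $\E(|S|-b)_+\le e^{-20\ell}$.
Also, $S$ is the conditional expectation, given the transcript, of the score of the Gaussian entry of $\mat Z'$. So $\E|S|^3\le2/\tau^3$.
By the Cauchy--Schwarz inequality, $\E(|S|-b)_+^2\le(2e^{-20\ell}/\tau^3)^{1/2}\le\varepsilon^2$. This proves \eqref{eq:committee}.

\paragraph{One team}
The derivative of $\log f$ with respect to an entry of $\mat Y_j$ is $(S_1+\cdots+S_r)/r$, where $S_a$ is the derivative for the $a$th committee of the team.
The density has one factor for each committee. So for $a\ne a'$ we have $\E S_aS_{a'}=\int\partial_a\partial_{a'}f\,d\pi=0$.
By \eqref{eq:committee}, the second moment is at most $C\varepsilon^2/r\le Ch\ell/\nu^2$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lsi}}]
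Haar measure on $SO(n)$, with the Frobenius metric, satisfies the log-Sobolev inequality $\E[g\log(g/\E g)]\le\frac Cn\E[\|\nabla g\|^2/g]$ for smooth $g>0$ \cite[Chapter~5]{Meckes}.
Apply it to $g(\mat O)=f(\pi\mid\mat Y(\mat O))$ and integrate over $\pi$.
The left side becomes $I(\mat O;\Pi)$.
By the chain rule, $\|\nabla g\|^2$ is at most $K^2$ times the sum of the squared derivatives of $f$ with respect to the $N$ varying entries.
Lemma~\ref{lem:teams}(ii) now gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:spectrum}}]
We use Gordon's inequality \cite{Gordon} in the following form.
Let $X_{a,b}$ and $Y_{a,b}$ be continuous centered Gaussian processes on a product of compact sets.
If $\E X_{a,b}X_{a',b'}\ge\E Y_{a,b}Y_{a',b'}$ for all indices, with equality whenever $a=a'$, then
$\Pr[\min_a\max_bX_{a,b}\ge t]\ge\Pr[\min_a\max_bY_{a,b}\ge t]$ for every $t$.

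Identify $u^\perp$ with $\R^n$, where $n=d-1$. Write $W_j=\ker\mat G_j$ for independent standard Gaussian $(n-m)\times n$ matrices $\mat G_j$.
Fix $z>z_+(\beta')$. Let $\mathcal T$ be the set of tuples $a=(x_1,\dots,x_h)$ of unit vectors such that $\sum_j\langle x,x_j\rangle^2\ge z$ for some unit vector $x$.
If $\|\sum_j\mat P_{W_j}\|_2\ge z$, then some tuple in $\mathcal T$ has $\mat G_jx_j=0$ for all $j$. In particular we may assume that $\mathcal T$ is not empty.
For $b=(j,y)$, with $y$ a unit vector in $\R^{n-m}$, let
\[
X_{a,b}=y^\top\mat G_jx_j+\zeta_j,\qquad Y_{a,b}=\langle g_j,x_j\rangle+\langle g_j',y\rangle,
\]
where $\zeta_j,g_j,g_j'$ are independent standard Gaussians.
The difference of the covariances is $(1-\langle x_j,x_j'\rangle)(1-\langle y,y'\rangle)$ when $j=j'$, and zero otherwise. So Gordon's inequality applies.

Choose $t=t(h)$ so that, with probability at least $0.995$, all $\zeta_j<t$, all $\|g_j'\|_2\ge\sqrt{n-m}-t$, and $\|(g_1,\dots,g_h)\|_2\le\sqrt n+t$.
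We claim that on this event $\min_a\max_bY_{a,b}\ge t$.
Otherwise, put $e_j=-g_j/(\sqrt n+t)$. For a suitable $C_h$, some tuple in $\mathcal T$ then has
\[
\langle e_j,x_j\rangle\ge\frac{\sqrt{n-m}-2t}{\sqrt n+t}\ge\sqrt{1-\beta'}\qquad\text{for all }j.
\]
For any unit vector $x$, the numbers $p_j=\langle e_j,x\rangle^2$ sum to at most one.
Extend $e_j$ to a unit vector by adding a coordinate. The triangle inequality for angles between lines gives $\langle x,x_j\rangle^2\le H(p_j)$, where
\[
H(p)=\big(\sqrt{p(1-\beta')}+\sqrt{(1-p)\beta'}\big)^2\ \text{ for }p\le1-\beta',\qquad H(p)=1\ \text{ otherwise}.
\]
The function $H$ is concave and nondecreasing. So $\sum_j\langle x,x_j\rangle^2\le hH(1/h)=z_+(\beta')<z$, which contradicts the definition of $\mathcal T$.

Hence, with probability at least $0.99$, we have both $\min_a\max_j(\|\mat G_jx_j\|_2+\zeta_j)\ge t$ and $\max_j\zeta_j<t$.
In that case no tuple in $\mathcal T$ lies in the kernels. Finally let $z$ decrease to $z_+(\beta')$.
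\end{proof}

For Lemma~\ref{lem:growth} we need an entropic form of the Busemann--Straus inequality.

\begin{lem}\label{lem:busemann}
Let $V$ be a uniform $k$-dimensional subspace of $\R^d$, and let $u$ be a uniform unit vector in $V$.
For every random variable $X$ with $I(u,V;X)<\infty$,
\[
k\,I(u;X)\le d\,I(u;X\mid V)+I(V;X).
\]
\end{lem}
\begin{proof}
The inequality of Busemann, Straus and Grinberg \cite{BS,Grinberg}, in its form for bounded Borel sets $D\subset\R^d$ \cite{Gardner}, states that
\[
\E\left(\frac{\mathrm{vol}_k(D\cap V)}{\omega_k}\right)^d\le\left(\frac{\mathrm{vol}_d(D)}{\omega_d}\right)^k,
\]
where $\omega_k$ is the volume of the unit ball of $\R^k$.
Let $\varphi$ be a probability density with respect to the uniform measure on the sphere, and let $\Phi(V)=\E[\varphi(u)^{k/d}\mid V]$.
Applying the inequality to the star-shaped set with radial function $\varphi^{1/d}$ gives $\E\,\Phi(V)^d\le1$. For unbounded $\varphi$ this follows by monotone convergence.

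Let $P$ be the law of $(u,V)$, and let $Q$ be its conditional law given a value of $X$. Take $\varphi$ to be the density of $u$ under $Q$.
The variational formula for relative entropy gives
\[
\E_Q\log\frac{\varphi(u)^{k/d}}{\Phi(V)}\le\E_Q\,\mathrm{KL}(Q_{u|V}\|P_{u|V}),\qquad
\E_Q\log\Phi(V)^d\le\mathrm{KL}(Q_V\|P_V).
\]
Add $d$ times the first inequality to the second. The left side becomes $k\,\mathrm{KL}(Q_u\|P_u)$. Averaging over $X$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:growth}}]
Put $a_j=I(u;\Pi_t\mid V_j)$. For any part $X$ of the transcript, the chain rule gives
\begin{equation}\label{eq:chain}
I(V_j;X)=I(u;X)+I(V_j;X\mid u)-I(u;X\mid V_j).
\end{equation}
By the factorization of the transcript, the subspaces are independent given $(u,\Pi_t)$.
Moreover, given the past and $V_j$, the next message of team $j$ is independent of $u$, of the other subspaces, and of the other teams' messages in the same round.

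We first show that
\begin{equation}\label{eq:sum}
\sum_ja_j\le(h-1)I_t .
\end{equation}
This is a form of the principle that public discussion creates no correlation \cite{Maurer}.
List the messages one at a time. If team $j$ sends $M$ after the prefix $X$, then
$I(V_1,\dots,V_h;M\mid X)=I(V_j;M\mid X)\le\sum_iI(V_i;M\mid X)$.
Summing over the messages gives $I(V_1,\dots,V_h;\Pi_t)\le\sum_jI(V_j;\Pi_t)$.
The left side equals $I(u,V_1,\dots,V_h;\Pi_t)$, which by conditional independence is $I_t+\sum_jI(V_j;\Pi_t\mid u)$.
By \eqref{eq:chain}, the right side is $hI_t+\sum_jI(V_j;\Pi_t\mid u)-\sum_ja_j$. This proves \eqref{eq:sum}.

Now let $M_j$ be the message of team $j$ in round $t+1$, and let $X=(\Pi_t,M_j)$. Then $I(u;X\mid V_j)=a_j$.
Lemma~\ref{lem:busemann} with $k=m+1$, combined with \eqref{eq:chain}, gives $m\,I(u;X)\le(d-1)a_j+B$. In other words,
\[
I(u;M_j\mid\Pi_t)\le a_j/\beta-I_t+B/m .
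\]
The messages $M_1,\dots,M_h$ are independent given $(u,\Pi_t)$, so their information about $u$ is subadditive. With \eqref{eq:sum} we obtain
\[
I_{t+1}\le I_t+\sum_jI(u;M_j\mid\Pi_t)\le\Big(1+\frac{h-1}\beta-h\Big)I_t+\frac{hB}m=\theta I_t+\frac{hB}m.\qedhere
\]
\end{proof}

\section{Proofs of results for the private protocols}\label{app:upper}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:private}}]
Each node performs each operation on its own matrix, with $1/s$ of the noise variance, and publishes the result. The results are then added.
The protocol aborts before answering any query with $\|x\|_\infty>4\|x\|_2\sqrt{(\mu\log d)/d}$.

\emph{Privacy.} A change in one entry moves $\mat A^{(i)}x$ by at most $\sqrt2\|x\|_\infty$.
The squared ratio of sensitivity to noise level is therefore at most $32s\mu(\log d)/\omega^2$ for each product, and at most $\varepsilon^2/(C_2^2\ell_1)$ for the copy.
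These bounds sum to $2\rho\le33\varepsilon^2/(C_2^2\ell_1)$.
An adaptive composition of Gaussian mechanisms with this sum is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private \cite{BunS}. This suffices for large $C_2$, on every input.

\emph{Agreement.} We follow \cite{HP}. Let $\mat O=\sum_i\pm u_iu_i^\top$ with independent random signs.
Since $\mat O\mat A\mat O^\top=\mat A$, equivariance shows that each query $x$ of the procedure has the same law as $\mat Ox$.
Given $x$, a coordinate of $\mat Ox$ is a Rademacher sum of variance at most $\mu\|x\|_2^2/d$.
By Hoeffding's inequality and a union bound, the probability of aborting is at most $2Qd\cdot d^{-8}\le0.01$.
\end{proof}

Below, $U_j$ is the Chebyshev polynomial of the second kind, with $U_{-1}=0$, $U_0=1$ and $U_{j+1}(a)=2aU_j(a)-U_{j-1}(a)$.
On $[-1,1]$ it satisfies $|U_j|\le j+1$ and $\sum_j\varrho^jU_j(a)=(1-2\varrho a+\varrho^2)^{-1}$ for $0\le\varrho<1$.
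We also use the following fact. A sum of conditionally centered Gaussian variables, whose conditional variances are at most fixed numbers $v_j$, is sub-Gaussian with variance proxy $\sum_jv_j$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Every phase has $\Delta/6<g\le w$. Summing over the phases, the number of products is $Q=O(\sqrt{w/\Delta}\,\log^2d)$, which gives the bound on $L$.
The algorithm is equivariant, so Lemma~\ref{lem:private} applies and only the error remains to be bounded.
With probability at least $0.98$ we have $\|\mat W\|_2\le w$ and $|\langle u_1,x_0\rangle|\ge c_0/\sqrt d$, where $c_0=1/100$.
Condition on this event, and let $\epsilon_1=c\epsilon/n$ for a small constant $c$.

\paragraph{The solver}
Suppose that $z-\sigma_1\ge g$, and let $\mat H=z\mat I-\mat A$. We claim that, with probability at least $1-d^{-3}$,
\begin{equation}\label{eq:solve}
\mathrm{Solve}(z,g,x)=g\mat H^{-1}x+e,\qquad|\langle u_i,e\rangle|\le\epsilon_1\|x\|_2/\sqrt d\quad\text{for all }i .
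\end{equation}
We have $\mat H+w\mat I\preceq\mat B\preceq\mat H+3w\mat I\preceq r^{-2}\mat H$.
So $\widehat{\mat H}=\mat B^{-1/2}\mat H\mat B^{-1/2}$ has spectrum in $[r^2,1]$.
With $\varrho=1-r$, the matrix $\mat N=((1+\varrho^2)\mat I-\widehat{\mat H})/(2\varrho)$ has spectrum in $[0,1]$.
Let $\xi_t=\mathrm{Mult}(y_t)-\mat Ay_t$. The vectors $\hat y_t=\mat B^{1/2}y_t$ satisfy
$\hat y_{t+1}=2\varrho\mat N\hat y_t-\varrho^2\hat y_{t-1}+\mat B^{-1/2}(x+\xi_t)$. Therefore
\[
y_t=\sum_{j<t}\mat\Gamma_j(x+\xi_{t-1-j}),\qquad\mat\Gamma_j=\varrho^j\mat B^{-1/2}U_j(\mat N)\mat B^{-1/2}.
\]
Here $\sum_{j\ge0}\mat\Gamma_j=\mat H^{-1}$ and $\|\mat\Gamma_j\|_2\le(j+1)\varrho^j/w$. It follows that
\[
\sum_j\|\mat\Gamma_j\|_2\le\frac4g,\qquad\sum_j\|\mat\Gamma_j\|_2^2\le\frac{32r}{g^2},\qquad
g\sum_{j\ge T}\|\mat\Gamma_j\|_2\le4(1+rT)e^{-rT}\le d^{-3}.
\]

Switch the noise off from the first time that $\|y_t\|_2>5\|x\|_2/g$.
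The noise part of $\langle u_i,gy_t\rangle$ is then sub-Gaussian with variance proxy at most
\[
\frac{C\omega^2r}{g^2}\cdot\frac{\|x\|_2^2}{d}\le\frac{C\bar\nu^2\log^2d}{\Delta^2}\cdot\frac{\|x\|_2^2}d,
\]
because $\omega^2=\bar\nu^2Q$ and $r/g^2\le Cw^{-1/2}\Delta^{-3/2}$.
By the hypothesis on $\Delta$, with probability at least $1-d^{-3}$ these noise parts are at most $\epsilon_1\|x\|_2/(2\sqrt d)$ for all $i$ and all $t\le T$.
In that case $\|y_t\|_2\le(4+\epsilon_1)\|x\|_2/g$ throughout, so the noise is never switched off.
Adding the truncation error, which is at most $d^{-3}\|x\|_2$, proves \eqref{eq:solve}.
There are $O(\log^2d)$ calls, so we may assume that \eqref{eq:solve} holds in every call with $z-\sigma_1\ge g$.

\paragraph{The shifts}
We show by induction that every phase starts with $g\le z-\sigma_1\le3g$. For the first phase this follows from Weyl's inequality.
Let $a=g/(z-\sigma_1)\in[1/3,1]$ be the top eigenvalue of $g\mat H^{-1}$.
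By \eqref{eq:solve}, for all $j\le n$,
\begin{equation}\label{eq:power}
\|x_j\|_2\le(a+\epsilon_1)^j\le2a^j,\qquad
|\langle u_1,x_j\rangle|\ge\frac{a^j(c_0-6n\epsilon_1)}{\sqrt d}\ge\frac{c_0a^j}{2\sqrt d}.
\end{equation}
Thus $\|x_n\|_2^{1/n}\in[0.9a,1.1a]$, and $g\|x_n\|_2^{-1/n}$ is within $g/2$ of $z-\sigma_1$.
The new shift satisfies $g/2\le z-\sigma_1\le3g/2$, as required.

\paragraph{The last phase}
Here $z-\sigma_1\le\Delta$, so the other eigenvalues of $g\mat H^{-1}$ lie in $[0,a/2]$.
By \eqref{eq:solve} and \eqref{eq:power}, the error of step $j$ along $u_1$ is at most $(a/5)|\langle u_1,x_j\rangle|$.
The tangent $\tau_j$ of the angle between $x_j$ and $\pm u_1$ therefore satisfies
\[
\tau_{j+1}\le\frac{(a/2)\tau_j+\epsilon_1(1+\tau_j)}{4a/5}\le\tfrac34\tau_j+4\epsilon_1 .
\]
Hence $\tau_n\le(3/4)^n\sqrt d/c_0+16\epsilon_1\le\epsilon$. The total failure probability is less than $0.1$.
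\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cheb}}]
The top eigenvalue $a$ of $\bar{\mat A}$ is at least $\cosh\kappa$, and the others lie in $[-1,1]$.
The numbers $b_t=U_t(a)$ are increasing and satisfy $b_t\ge e^{\kappa t}$.
The identity $U_iU_j=\sum_{k=0}^{\min(i,j)}U_{i+j-2k}$ gives $b_ib_j\le(i+1)b_{i+j}$. We have
\[
\mat X_t=U_t(\bar{\mat A})\mat X_0+\mat E_t,\qquad\mat E_t=2\sum_{j<t}U_{t-1-j}(\bar{\mat A})\mat G_j .
\]
Given the past, the columns of $\mat G_j$ are independent. The one that corresponds to a column $x$ of $\mat X_j$ has law $\nml(0,\bar\omega^2\|x\|_2^2\mat I/d)$, where $\bar\omega L^{3/2}=2\psi/\log d$.

With probability $1-o(1)$, for all $t\le L$ every column of $U_t(\bar{\mat A})\mat X_0$ has norm at most $r_t=4L\sqrt d+3b_t\sqrt{\log d}$.
Switch the noise off from the first time that a column of $\mat X_t$ has norm above $2r_t$.
Note that $b_{t-1-j}r_j\le7L\sqrt d\,b_t$ for $j<t\le L$.
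So for fixed unit vectors $y\in\R^p$ and $v\perp u_1$, the variables $v^\top\mat E_ty$ and $u_1^\top\mat E_ty$ are sub-Gaussian, with variance proxies
\[
C\bar\omega^2L^3r_t^2/d\qquad\text{and}\qquad C\bar\omega^2L^3b_t^2 .
\]
Take a union bound over eigenvectors, columns and times. With probability $1-o(1)$, all columns of $\mat E_t$ have norm at most $C\psi r_t\le r_t$, so the noise is never switched off. The same bound gives $\|u_1^\top\mat E_L\|_2\le C\psi\sqrt p\,b_L$.
A union bound over constant-radius nets of the two spheres gives $\|(\mat I-u_1u_1^\top)\mat E_L\|_2\le C\bar\omega L^{3/2}r_L$ with probability $1-o(1)$.

With probability at least $0.98$ we also have $\|\mat X_0\|_2\le3\sqrt d$ and $\|u_1^\top\mat X_0\|_2\ge c\sqrt p$. Altogether,
\[
\|(\mat I-u_1u_1^\top)\mat X_L\|_2\le C(L\sqrt d+\psi b_L),\qquad\|\mat X_L\|_2\ge c\sqrt p\,b_L .
\]
The output has the form $\mat X_Ly/\|\mat X_L\|_2$ for a unit vector $y$, so its error is at most the ratio of these two bounds.
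\end{proof}

\end{document}
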